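# The Price of Unsmoothed Log Loss in Direct Loss Minimization: Minimax Rates for Sparse Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct loss minimization (DLM) aims to predict as well as the best pseudo-posterior. Under a smoothed log loss, it competes at the rate $\sqrt{A/n}$ with all pseudo-posteriors within KL divergence $A$ of the prior. We determine what is achievable under the log loss itself in sparse Gaussian process models, in the worst case over data distributions, inducing inputs, and kernels of variance at most one. For regression, the minimax expected excess risk is of order $A^{3/5}n^{-2/5}$ when $1\le A\le n^{2/3}$. For Poisson regression with the exponential link, and for regression with two outputs, it is infinite. For Gaussian and Poisson likelihoods with regular links of polynomial growth, we find the rate up to logarithmic factors: its exponent falls from $1/2$ toward $1/4$ as the link steepens, and then learning becomes impossible. The upper bounds need no assumption on the labels and are attained by combining regularized DLM solutions. The lower bounds hold for every learner and use non-Gaussian competitors.

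## 1. Introduction

A Bayesian predictor with a distribution $q(w)$ over parameters predicts with $p_q(y|x)=\mathrm E_{q(w)}[p(y|x,w)]$ and suffers the log loss $-\log p_q(y|x)$. When the model is wrong, or inference is approximate, neither Bayes' rule nor variational inference need find the $q$ with the smallest risk. Sheth and Khardon (2019) proposed to choose this *pseudo-posterior* by minimizing the loss directly, and to judge the result by an agnostic guarantee: for every data distribution, its risk should be close to that of the best competitor $q$.

To see what is at stake, consider the competitors

$$Q_A\triangleq\{q:\mathrm{KL}(q,\pi)\le A\},$$

where $\pi$ is the prior. Appendix B of that paper gives an excess risk of order $\sqrt{A/n}$ against $Q_A$ for every bounded likelihood, with no explicit dependence on the dimension. In particular, classification, regression and Poisson regression with a sparse Gaussian process (sGP) all have the same rate. The bound, however, is for the smoothed loss $-\log((1-\alpha)p_q+\alpha)$, and it diverges as $\alpha\to0$. The authors leave open both the removal of the smoothing and the analysis of regularized loss minimization (RLM). Does their guarantee survive for the log loss? If it does not, what is the right rate, and can a DLM algorithm attain it?

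In this paper we answer these questions for the class $Q_A$. The likelihoods turn out to behave very differently. For fixed $A\ge1$, in the worst case over data distributions and over sGP priors of variance at most one, we obtain the following.

| Likelihood | Minimax excess log loss against $Q_A$ |
|---|---|
| Binary classification | $O(n^{-1/2})$ |
| Poisson with rate $\log(1+e^f)$ | $n^{-1/2}$, up to logarithms |
| Regression; Poisson with rate $f^2$ | $\Theta(n^{-2/5})$ |
| Poisson with rate $\lvert f\rvert^3$ | $n^{-1/3}$, up to logarithms |
| Poisson with rate $e^f$; regression with two outputs | $\infty$ |

Smoothing therefore hides a real statistical cost. For regression, no learner attains $n^{-1/2}$, even when the data are drawn from the competitor's own predictive distribution. The optimal rates are attained by a variant of regularized DLM that fits separate pseudo-posteriors to labels of different magnitudes. Its guarantee does not depend on the number of inducing inputs or on the conditioning of the kernel matrix, and the labels need not have any moments.

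Two lines of previous work are related. The first develops the DLM criterion. Jankowiak et al. (2020), Wei et al. (2021) and Lau et al. (2026) apply it to Gaussian processes. Morningstar et al. (2022) give a multi-sample PAC-Bayes bound that contains an exponential moment of the loss. McLatchie et al. (2025) obtain rates close to $n^{-1/2}$ by assuming uniform convergence or an exponential moment condition, and Javeed et al. (2026) bound the predictive risk under KL and $\chi^2$ penalties. We instead identify the rates that hold without conditions on the data.

The second line studies log loss with unbounded likelihood ratios. Kakade et al. (2005) and Mourtada and Gaïffas (2022) compete with a single parameter. Compton et al. (2026) compete with mixtures of finitely many densities, without covariates. Zhang (2009) and Kim and Guntuboyina (2022) show how the tails of the mixing distribution determine Hellinger rates for Gaussian mixtures, again without covariates. To our knowledge, the rates above for unbounded labels are new.

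## 2. Technical Results

This section states the results and explains the main ideas. Complete proofs are in Appendices A to E.

We use the sGP model of Titsias (2009). The kernel satisfies $K(x,x)\le1$, and $U$ is a finite set of inducing inputs with $K_{UU}$ invertible. The latent values $w$ at $U$ have prior $\pi=\mathcal N(0,K_{UU})$, and

$$f(x)\mid w\ \sim\ \mathcal N\big(K_{xU}K_{UU}^{-1}w,\ K(x,x)-K_{xU}K_{UU}^{-1}K_{Ux}\big).$$

A pseudo-posterior is any distribution $q$ over $w$. We write $\mathrm E_q$ for the expectation over $w\sim q$ and $f(x)\mid w$, so that $p_q(y|x)=\mathrm E_q[p(y|f(x))]$.

A learner knows the model and $A$. It maps a sample $S\sim\mathcal D^n$ to a conditional density $\hat p(y|x)$, which need not be of the form $p_q$. The minimax excess risk is

$$\mathcal R_n(A)\triangleq\sup_{K,U}\ \inf_{\hat p}\ \sup_{\mathcal D}\ \sup_{q\in Q_A}\ \mathop{\mathrm E}_{S\sim\mathcal D^n}\ \mathop{\mathrm E}_{(x,y)\sim\mathcal D}\left[\log\frac{p_q(y|x)}{\hat p(y|x)}\right].$$

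An expectation whose positive part is infinite counts as $+\infty$. The *realizable* risk $\mathcal R_n^{\rm real}(A)\le\mathcal R_n(A)$ is defined by also requiring $\mathcal D(y|x)=p_q(y|x)$. Integrals over discrete labels are sums. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the likelihood and may change from line to line.

### 2.1. Agnostic Learning with Regularized DLM

Fix a set of labels $Y'$, a function $g(y,f)\ge0$ that plays the role of the likelihood, a floor $\tau(y)>0$, and a regularizer $\Omega$. Let $a_q(x,y)\triangleq\mathrm E_q[g(y,f(x))]$. **Regularized DLM** is the convex program

$$\hat q\triangleq\arg\min_q\ \sum_{i:\,y_i\in Y'}-\log\big(a_q(x_i,y_i)+\tau(y_i)\big)+\Omega(q).\tag{1}$$

The next lemma shows that doubling the floor at test time compensates for all overfitting.

**Lemma 1** *Let $\Omega(q)=\beta\,\mathrm{KL}(q,\pi)$, and suppose that $\tau(y)\ge3\sup_fg(y,f)/\beta$ on $Y'$. For every $\mathcal D$ and every $q$,*

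$$\mathop{\mathrm E}_{S,(x,y)}\left[\mathbb 1\{y\in Y'\}\log\frac{a_q(x,y)+\tau(y)}{a_{\hat q}(x,y)+2\tau(y)}\right]\le\frac{\Omega(q)}n.\tag{2}$$

The proof (Appendix A) combines the stability of RLM (Bousquet and Elisseeff, 2002) with a leave-one-out argument in the style of Forster and Warmuth (2002) and Mourtada and Gaïffas (2022).

Suppose that the Shtarkov (1987) integral $V=\int\sup_fp(y|f)\,\mathrm dy$ is finite. Take $g=p$, all labels, and the smallest permitted floor. Normalizing $a_{\hat q}+2\tau$ gives an excess risk of at most $\beta A/n+6V/\beta$, which is $2\sqrt{6VA/n}$ for the best $\beta$. This covers binary classification, where $V\le2$. For regression and for counts $V$ is infinite, and more is needed.

### 2.2. Applications to Sparse GP

We consider two families of likelihoods, each with a locally Lipschitz link $\psi$ and a statistic $T$:

- **Gaussian:** $p(y|f)=\mathcal N(y|\psi(f),1)$ and $T(y)=y$.
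- **Poisson:** $p(y|f)=\mathrm{Poisson}(y|\psi(f)^2)$, with $\psi\ge0$, and $T(y)=\sqrt y$.

In both families $T(y)$ is typically within $O(1)$ of $\psi(f)$. We say that $\psi$ is *regular with growth* $\gamma>0$ if, almost everywhere,

$$|\psi'(f)|\le C(1+|\psi(f)|)^{1-1/\gamma}\ \text{ on }\mathbb R,\qquad\psi'(f)\ge cf^{\gamma-1}\ \text{ for }f\ge1.\tag{3}$$

When $\gamma<1$, we also require a continuous second derivative with $|\psi''|\le C(1+|\psi|)^{2-2/\gamma}$.

Standard regression with any fixed noise variance has $\gamma=1$, after rescaling $y$. The Poisson rates $\log(1+e^f)$, $f^2$ and $|f|^3$ have $\gamma=\frac12$, $1$ and $\frac32$. Define $\Lambda\triangleq\log(eAn)$ and

$$\rho\triangleq\begin{cases}1/2,&0<\gamma\le2/3,\\ 2/(2+3\gamma),&2/3\le\gamma\le1,\\ (3-\gamma)/(6-\gamma),&1\le\gamma<2.\end{cases}$$

**Theorem 2** *Let $\psi$ be regular with growth $\gamma\in(0,2)$, and let $A,n\ge1$.*

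*(i) $\mathcal R_n(A)\le C\,A(An)^{-\rho}$ if $\gamma\ge1$, and $\mathcal R_n(A)\le C\Lambda^5A(An)^{-\rho}$ if $\gamma<1$.*

*(ii) If $A(An)^{-\rho}\le1$, then $\mathcal R_n(A)\ge c\,\Lambda^{-\ell}A(An)^{-\rho}$. Here $\ell=2/\gamma$ for $\gamma<2/3$, $\ell=0$ for $2/3\le\gamma\le1$, and $\ell=2\rho$ for $\gamma>1$. When $\gamma\le1$, the same lower bound holds for $\mathcal R_n^{\rm real}(A)$.*

**Corollary 3** *For sGP regression with fixed noise variance and $1\le A\le n^{2/3}$,*

$$c\,A^{3/5}n^{-2/5}\ \le\ \mathcal R_n^{\rm real}(A)\ \le\ \mathcal R_n(A)\ \le\ C\,A^{3/5}n^{-2/5}.$$

As $\gamma$ approaches 2, the exponent approaches $1/4$. At $\gamma=2$, learning fails completely.

**Theorem 4** *Suppose that $\psi'(f)\ge cf$ for $f\ge1$. This includes regular links with growth $\gamma\ge2$ and Poisson regression with rate $e^f$. Then $\mathcal R_n(A)=\infty$ for all $n$ and all $A>0$, already with a single input. The same holds for two-output regression, with prior $f\sim\mathcal N(0,I_2)$ and likelihood $\mathcal N(y|f,I_2)$.*

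The exponent $2/5$ can be understood as follows. A competitor can move mass $A/r^2$ to latent functions of size $r$, at a cost of about $r^2$ nats per unit of mass. At that size there are about $r$ distinguishable label levels. Within each level, a further $r^2$ nats specify the function on $r^2$ inputs. The learner faces $r^3$ unknowns and sees only $nA/r^2$ relevant examples. These quantities balance at $r=(An)^{1/5}$, where the mass is $A^{3/5}n^{-2/5}$.

The upper bounds are attained by the **Layered DLM Algorithm**, whose parameters are given in Appendices B and C.

1. Split the labels into a bulk $Y_0$ and layers $Y_1,Y_2,\dots$ in which $|T(y)|$ grows geometrically.
2. On $Y_0$, solve (1) with $g=p$.
3. On each other layer, solve (1) with a rescaled latent function and a widened, down-weighted likelihood.
4. On each $Y_k$, predict with that layer's $a_{\hat q}+2\tau$, and normalize over all labels.

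Separating bulk from tail is familiar from coding on infinite alphabets (Boucheron et al., 2009). The new step is the third. To analyze it, we jitter the competitor by adding $\sigma$ times an independent draw from the prior. The widened likelihood absorbs the jitter, while the Gaussian log-Sobolev inequality divides the KL term by $1+\sigma^2$. Rare labels can thus be learned cheaply at a coarse resolution.

The output is not the predictive distribution of a single pseudo-posterior. Some correction to the usual algorithms is needed, because in regression every learner that outputs a Gaussian $q$ has infinite worst-case excess risk. To see this, take one input and let $y$ be uniform on $\{0,y_*\}$. With probability $2^{-n-1}$ all training labels are $0$ and the test label is $y_*$, so the learner's risk grows like $y_*^2$. The competitor $(1-\varepsilon)\pi+\varepsilon\mathcal N(y_*,1)$ with $\varepsilon=2A/y_*^2$ has risk $O(\log y_*)$.

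## 3. Other Competitors, Data and Priors

The results above concern arbitrary competitors, arbitrary data and Gaussian priors. The following proposition, proved in Appendix E, shows the role of each.

**Proposition 5** *Fix $A\ge1$ and let $n$ be sufficiently large.*

*(a) Suppose that $|\psi(f)|\le Ce^{|f|}$ and that the competitors are restricted to the Gaussian members of $Q_A$. Then the minimax excess risk is at most $n^{-1/2+o(1)}$.*

*(b) For Poisson regression with rate $e^f$, we have $cA/\log n\le\mathcal R_n^{\rm real}(A)\le CA/\log n$.*

*(c) For regression with $\psi(f)=f$, there is a non-Gaussian prior on finitely many latent values, each with marginal $\mathcal N(0,1)$, for which the minimax excess risk against $Q_A$ is at least $c\,(n\log^2n)^{-1/3}$.*

Part (a) removes the smoothing, at almost no cost in the rate, for the Gaussian competitors used in practice. The slow rates are therefore the price of richer families. Finite mixtures of Gaussians already produce the lower bounds of Theorem 2. Part (b) shows that the exponential link remains very hard without misspecification. Part (c) shows that Corollary 3 depends on the joint Gaussianity of the prior: no analysis that uses only the KL constraint and the marginals of the prior can reach $n^{-2/5}$.

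## 4. Conclusion

Under the log loss, the cost of competing with all pseudo-posteriors in a KL ball depends on how quickly the likelihood separates labels as the latent value grows. We determined this cost for sGP models with regular links, up to constants for regression and up to logarithms in general, and showed that regularized DLM applied in layers attains it. Our bounds hold in expectation and are worst case over kernels, and we make no claim about the time needed to solve (1). Closing the logarithmic gaps, finding the rate for a given kernel, and designing efficient algorithms with the same guarantees remain open.

## Appendix A. Regularized DLM

We prove a more general statement, which is also used in Appendix C. Let $\Omega$ be $\beta\,\mathrm{KL}(\cdot,\pi)$ plus a nonnegative, convex, lower semicontinuous functional that vanishes at $\pi$. Assume that $g/\tau$ is bounded on $Y'$. Sublevel sets of the KL divergence are weakly compact in $L^1(\pi)$ and the data term is weakly continuous, so (1) has a solution. The solution is unique by strict convexity, and hence does not depend on the order of the examples.

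For $q,q'$ with finite $\Omega$, let $\bar q=(q+q')/2$ and define

$$J(q,q')\triangleq\tfrac12\Omega(q)+\tfrac12\Omega(q')-\Omega(\bar q).$$

**Lemma 6.** Inequality (2) holds if, for all such $q,q'$, all $x$ and all $y\in Y'$,

$$(a_q-a_{q'})^2\le\tfrac43\,\tau\,J(q,q')\,(a_q+a_{q'}+2\tau).\tag{4}$$

**Proof** Let $(x,y)$ be the test example and suppose that $y\in Y'$. Let $F^-$ be the objective (1), with minimizer $q^-=\hat q$. Let $F^+$ be the objective with $(x,y)$ added, with minimizer $q^+$. Write $J=J(q^+,q^-)$.

The data terms are convex, so comparing each minimizer with the midpoint gives

$$F^-(q^+)-F^-(q^-)\ge2J,\qquad F^+(q^-)-F^+(q^+)\ge2J.$$

Put $u=a_{q^+}(x,y)+\tau(y)$ and $v=a_{q^-}(x,y)+\tau(y)$. Adding the two inequalities yields $0\le4J\le\log(u/v)\le(u-v)/v$. If $u>v$, then (4) and $v\ge\tau$ give

$$u-v\le\frac\tau3\cdot\frac{u+v}v\le\frac{2\tau}3+\frac{u-v}3.$$

In every case $u-v\le\tau$, that is, $a_{q^+}+\tau\le a_{\hat q}+2\tau$ at $(x,y)$.

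Now let $q^+$ be the minimizer on all $n+1$ examples, whether or not $y\in Y'$. By its optimality,

$$\sum_{i=1}^{n+1}\mathbb 1\{y_i\in Y'\}\log\frac{a_q(x_i,y_i)+\tau(y_i)}{a_{q^+}(x_i,y_i)+\tau(y_i)}\le\Omega(q).$$

The terms are bounded and exchangeable, so each has expectation at most $\Omega(q)/(n+1)$. The term for the test example dominates the integrand in (2). ■

**Proof of Lemma 1** Let $\mathrm{JS}(q,q')=\frac12\mathrm{KL}(q,\bar q)+\frac12\mathrm{KL}(q',\bar q)$. For $\Omega=\beta\,\mathrm{KL}(\cdot,\pi)$ we have $J=\beta\,\mathrm{JS}$.

Write $\mathrm dq=(1+u)\,\mathrm d\bar q$, so that $\mathrm dq'=(1-u)\,\mathrm d\bar q$. The inequality $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$ gives $\int u^2\,\mathrm d\bar q\le2\,\mathrm{JS}$. By Cauchy–Schwarz, for every bounded function $h$ of $f(x)$,

$$(\mathrm E_qh-\mathrm E_{q'}h)^2\le4\,\mathrm{JS}(q,q')\,(\mathrm E_qh^2+\mathrm E_{q'}h^2).\tag{5}$$

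Take $h=g(y,\cdot)$. Since $h^2\le(\beta\tau/3)h$, condition (4) follows. ■

## Appendix B. Layered DLM

**Likelihoods.** Let $\bar p(y)$ be the peak value of the standard normal density in the Gaussian family, and let $\bar p(y)=e^{-y}y^y/y!$ in the Poisson family. For every interval $I$,

$$p(y|f)\le\bar p(y)\,e^{-(T(y)-\psi(f))^2/2},\qquad\int_{T(y)\in I}\bar p(y)\,\mathrm dy\le C(1+|I|).\tag{6}$$

For the Poisson family, the first bound follows from $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$. The second follows from Stirling's estimate $\bar p(y)\asymp(1+y)^{-1/2}$. Together they imply

$$\Pr\big(|T(y)-\psi(f)|\ge d\ \big|\ f\big)\le Ce^{-d^2/4}.\tag{7}$$

By (3), the function $(1+|\psi|)^{1/\gamma}$ is Lipschitz. Hence there is $c_1>0$ such that, for all sufficiently large $s$,

$$|\psi(f)|>s^\gamma/2\quad\Longrightarrow\quad|f|\ge c_1s.\tag{8}$$

**Jitter.** For $t\ge0$, let $q^t$ be the law of $(w+\sqrt t\,w')/\sqrt{1+t}$, where $w\sim q$ and $w'\sim\pi$ are independent. We use the decay of relative entropy along the Ornstein–Uhlenbeck semigroup, which is equivalent to the Gaussian log-Sobolev inequality (Gross, 1975; Bakry et al., 2014, Theorem 5.2.1 and Proposition 5.5.1). For any centered nondegenerate Gaussian $\pi$, it states that

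$$\mathrm{KL}(q^t,\pi)\le\mathrm{KL}(q,\pi)/(1+t).\tag{9}$$

The value $f(x)$ is a linear function of $w$ plus independent Gaussian noise. Therefore, for an independent $Z\sim\mathcal N(0,1)$ and bounded $h$,

$$\mathrm E_{q^t}\big[h(\sqrt{1+t}\,f(x))\big]=\mathrm E_q\mathrm E_Z\big[h\big(f(x)+\sqrt{tK(x,x)}\,Z\big)\big].\tag{10}$$

**The algorithm.** Let $r_*\ge2$ be a constant beyond which (8) holds, and set

$$r=r_*(An)^{1/(6-\gamma)}\ \text{ if }\gamma\ge1,\qquad r=r_*(An)^{1/(2+3\gamma)}\ \text{ if }\gamma<1.$$

With $r_k=2^{k-1}r$, the bulk is $Y_0=\{|T|\le r^\gamma\}$ and the layers are $Y_k=\{r_k^\gamma<|T|\le r_{k+1}^\gamma\}$. For $k\ge1$, define

$$\varepsilon_k=\frac{8A}{c_1^2r_k^2},\qquad\sigma_k=\Big(\frac{r_k^{6-\gamma}}{An}\Big)^{1/4},\qquad\beta_k=\frac{r_k}{\sigma_k},\qquad\eta_k=e^{-r_k^{2\gamma}/8}+2e^{-c_1^2r_k^2/4}.$$

On $Y_k$ we solve (1) with $\Omega_k=\beta_k\mathrm{KL}(\cdot,\pi)$ and

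$$g_k(y,f)=2\varepsilon_k\sup\Big\{p(y|f'):\big|f'-\sqrt{1+\sigma_k^2}\,f\big|\le\sigma_k\Big\},\qquad\tau_k=\Big(\frac{6\varepsilon_k}{\beta_k}+\eta_k\Big)\bar p.$$

On $Y_0$ we use $g_0=p$. If $\gamma\ge1$, we take $\beta_0=\sqrt{nr^\gamma/A}$, $\Omega_0=\beta_0\mathrm{KL}(\cdot,\pi)$ and $\tau_0=3\bar p/\beta_0$. All these choices satisfy the hypothesis of Lemma 1. For $\gamma<1$, the pair $\Omega_0,\tau_0$ is given in Appendix C.

**Decomposition of the risk.** Fix $q\in Q_A$, and write $a^{(k)}_q$ for $a_q$ with $g=g_k$. Suppose that we have distributions $q_k$ such that

$$p_q(y|x)\le a^{(k)}_{q_k}(x,y)+\tau_k(y)\qquad\text{for all }x\text{ and all }y\in Y_k.\tag{11}$$

For $k=0$ we take $q_0=q$. Let $m_0=2\int_{Y_0}\tau_0$, and let $m_k=\sup_f\int_{Y_k}(g_k+2\tau_k)\,\mathrm dy$ for $k\ge1$. The normalizing constant of the algorithm is at most $1+\sum_km_k$. By (11) and (2),

$$\mathrm E\log\frac{p_q(y|x)}{\hat p(y|x)}\le\sum_{k\ge0}\Big(m_k+\frac{\Omega_k(q_k)}n\Big).\tag{12}$$

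Summing over layers is legitimate because $\beta_k$ decreases for $k\ge1$, so the integrands in (2) are bounded uniformly in $k$.

**Lemma 7.** For $k\ge1$ there is a $q_k$ that satisfies (11) and has $\mathrm{KL}(q_k,\pi)\le Cr_k^2/\sigma_k^2$.

**Proof** Let $E=\{w:\log\frac{\mathrm dq}{\mathrm d\pi}>c_1^2r_k^2/4\}$. We have $\mathrm E_q(\log\frac{\mathrm dq}{\mathrm d\pi})_+\le A+1/e\le2A$, so Markov's inequality gives $q(E)\le\varepsilon_k$. Since $K(x,x)\le1$,

$$\Pr\nolimits_q\big(w\notin E,\ |f(x)|\ge c_1r_k\big)\le e^{c_1^2r_k^2/4}\cdot2e^{-c_1^2r_k^2/2}.$$

If $|f|<c_1r_k$ and $y\in Y_k$, then (6) and (8) give $p(y|f)\le\bar p(y)e^{-r_k^{2\gamma}/8}$. Thus, for $y\in Y_k$,

$$p_q(y|x)\le\mathrm E_q\big[\mathbb 1_E\,p(y|f(x))\big]+\eta_k\bar p(y)\le\varepsilon_k\,p_{q'}(y|x)+\tau_k(y),$$

where $q'$ is the distribution $\mathbb 1_E\,q/\varepsilon_k+(1-q(E)/\varepsilon_k)\pi$. By convexity of the KL divergence,

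$$\mathrm{KL}(q',\pi)\le\frac1{\varepsilon_k}\Big(\mathrm E_q\Big[\mathbb 1_E\log\frac{\mathrm dq}{\mathrm d\pi}\Big]+q(E)\log\frac1{q(E)}\Big)\le\frac{3A}{\varepsilon_k}\le Cr_k^2.$$

Take $q_k=(q')^{t}$ with $t=\sigma_k^2$. The KL bound follows from (9). By (10) and $\Pr(|Z|\le1)\ge1/2$, we have $a^{(k)}_{q_k}\ge\varepsilon_kp_{q'}$, which proves (11). ■

**Lemma 8.** For $k\ge1$ and every $f$, $\int_{Y_k}g_k(y,f)\,\mathrm dy\le C\varepsilon_k(1+\sigma_kr_k^{\gamma-1})$.

**Proof** Let $\chi(f')$ be the projection of $|\psi(f')|$ onto $[r_k^\gamma,r_{k+1}^\gamma]$. For $y\in Y_k$ we have $|T(y)-\psi(f')|\ge\big||T(y)|-\chi(f')\big|$. By (3), $\chi$ is $Cr_k^{\gamma-1}$-Lipschitz. It therefore maps the range of $f'$ in the definition of $g_k$ into an interval $I$ of length at most $C\sigma_kr_k^{\gamma-1}$. By (6),

$$g_k(y,f)\le2\varepsilon_k\,\bar p(y)\,e^{-\mathrm{dist}(|T(y)|,I)^2/2}.$$

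Integrating with the second bound in (6) gives the claim. ■

**Proof of Theorem 2(i)** We have $\int_{Y_k}\bar p\le Cr_k^\gamma$ and $\eta_kr_k^\gamma\le Cr_k^{-2}$. By Lemmas 7 and 8, term $k\ge1$ of (12) is at most

$$C\Big(\frac A{r_k^2}+A\sigma_kr_k^{\gamma-3}+\frac{r_k^3}{n\sigma_k^3}\Big)\le CA\Big(r_k^{-2}+(An)^{-1/4}r_k^{-3(2-\gamma)/4}\Big).$$

Since $\gamma<2$, these bounds decrease geometrically in $k$. By the choice of $r$, their sum is at most $CAr^{\gamma-3}$ if $\gamma\ge1$, and at most $CAr^{-2}$ if $\gamma<1$. In both cases it is at most $CA(An)^{-\rho}$.

If $\gamma\ge1$, the term $k=0$ is at most

$$\frac{Cr^\gamma}{\beta_0}+\frac{\beta_0A}n\le C\sqrt{\frac{Ar^\gamma}n}\le CA(An)^{-\rho}.$$

For $\gamma<1$, that term is bounded in Appendix C. ■

## Appendix C. Slowly growing links

When $\gamma<1$, the likelihood of a large label varies slowly with $f$. We exploit this by also regularizing the jittered versions of $q$.

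Let $\Sigma=1+r^{3\gamma-2}$ and $\beta_0=\sqrt{n\Sigma/A}$, and define

$$\Omega_0(q)=\beta_0\Big(\mathrm{KL}(q,\pi)+\int_0^{r^2}\mathrm{KL}(q^t,\pi)\,\mathrm dt\Big).$$

The map $q\mapsto q^t$ is linear, so

$$J(q,q')=\beta_0\Big(\mathrm{JS}(q,q')+\int_0^{r^2}\mathrm{JS}(q^t,q'^t)\,\mathrm dt\Big).$$

Let $L=L_*\Lambda$, for a large constant $L_*$ chosen below. For $y\in Y_0$ with $|T(y)|<4L$, put $s(y)=1$. For the other $y\in Y_0$, put

$$\iota=|T(y)|^{1-1/\gamma},\qquad s(y)=\max\{1,(\iota L^2)^{-2}\}.$$

Then $1\le s\le r^2$. The floor is $\tau_0=3C_1\bar p/(\beta_0s)$, where $C_1\ge1$ is the constant in (14) below.

**Lemma 9.** Condition (4) holds on $Y_0$ for $g=p$, $\Omega_0$ and $\tau_0$.

**Proof** If $s(y)=1$, the proof of Lemma 1 applies. Fix $y$ with $s=s(y)>1$, and fix $x$. Write $h(f)=p(y|f)$, $v=K(x,x)$ and $d(f)=|T(y)-\psi(f)|$.

*Derivative bounds.* Let $p_0(y|u)$ denote the likelihood as a function of $u=\psi(f)$. In both families,

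$$|\partial_u^ip_0(y|u)|\le C(|T|+d)^2e^{-d^2/4},\qquad i=0,1,2.$$

For the Poisson family this follows from (6) and $\partial_up_0(y|u)=2u\,(p_0(y-1|u)-p_0(y|u))$. The derivatives $\psi'$ and $\psi''$ are bounded because $\gamma<1$. Hence $h$, $|h'|$ and $|h''|$ obey the same bound.

If $d\le2L$, then $|T|/2\le|u|\le2|T|$. In this region $|\partial_u\log p_0|\le CL$ and $|\partial_u^2\log p_0|\le C$. Indeed, for the Poisson family these derivatives are $2(T^2-u^2)/u$ and $-2-2T^2/u^2$. We also have $|\psi'|\le C\iota$ and $|\psi''|\le C\iota^2$ there. Therefore

$$|(\log h)'|\le CL\iota\quad\text{and}\quad|h''|\le CL^2\iota^2h\qquad\text{whenever }d\le2L.\tag{13}$$

*A second moment bound.* For $0\le t\le s$, let $h_t=h-\frac12v(s-t)h''$. Fix $f$ and put $f'=f+\sqrt{tv}\,Z$. There are three cases.

- If $d(f')>L$, then $|h_t(f')|\le Cr^4e^{-L^2/5}$, since $s\le r^2$ and $|T|\le r$.
- If $d(f')\le L$ and $|Z|>L$, then $|h_t(f')|\le Ch(f')\le C$ by (13). This case has probability at most $2e^{-L^2/2}$.
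- If $d(f')\le L$ and $|Z|\le L$, then $|f-f'|\le1/(\iota L)$. Since $|\psi'|\le C\iota$ while $d\le2L$, the segment from $f'$ to $f$ stays in that region when $L_*$ is large. By (13), $h(f')\le Ch(f)$, and so $h_t(f')^2\le C\bar p(y)h(f)$.

It follows that $\mathrm E_Z[h_t(f')^2]\le C_1\bar p\,h(f)+Cr^8e^{-L^2/3}$, with constants independent of $L_*$.

On $Y_0$ we have $\bar p\ge c/r$, so $\bar p\,\tau_0\ge c/(\beta_0r^4)$. Both $r$ and $\beta_0$ are bounded by polynomials in $An$. We can therefore fix $L_*$ so large that

$$\mathrm E_Z\big[h_t(f+\sqrt{tv}\,Z)^2\big]\le C_1\,\bar p\,\big(h(f)+\tau_0\big).\tag{14}$$

*Conclusion.* Let $P_th(f)=\mathrm E_Z[h(f+\sqrt{tv}\,Z)]$. The heat equation gives $\frac{\mathrm d}{\mathrm dt}[(t-s)P_th]=P_th_t$, and hence $h=\frac1s\int_0^sP_th_t\,\mathrm dt$. By (10),

$$a_q(x,y)=\frac1s\int_0^s\mathrm E_{q^t}\big[h_t(\sqrt{1+t}\,f(x))\big]\,\mathrm dt.$$

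We apply Jensen's inequality in $t$, then (5) to $q^t$ and $q'^t$, and then (10) and (14):

$$(a_q-a_{q'})^2\le\frac{4C_1\bar p}s\,(a_q+a_{q'}+2\tau_0)\int_0^s\mathrm{JS}(q^t,q'^t)\,\mathrm dt\le\tfrac43\,\tau_0\,J(q,q')\,(a_q+a_{q'}+2\tau_0).\qquad■$$

It remains to bound the term $k=0$ of (12). By (9), $\Omega_0(q)\le C\beta_0A\Lambda$. By (6) and the inequality $j^{2-2/\gamma}\le\Sigma/j$, valid for $1\le j\le r^\gamma$,

$$\int_{Y_0}\frac{\bar p}s\le CL+CL^4\sum_{1\le j\le r^\gamma}j^{2-2/\gamma}\le C\Lambda^5\Sigma.$$

Consequently,

$$m_0+\frac{\Omega_0(q)}n\le C\Lambda^5\sqrt{\frac{A\Sigma}n}\le C\Lambda^5\Big(\sqrt{\frac An}+\frac A{r^2}\Big)\le C\Lambda^5A(An)^{-\rho}.$$

This completes the proof of Theorem 2(i).

## Appendix D. Lower bounds

All the lower bounds use one construction of Assouad type, in which mass is hidden in cells that the sample is unlikely to visit. It has the following ingredients.

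- The input $x$ is uniform on $\{1,\dots,N\}$.
- For $b=1,\dots,B$, $\mu_b$ is a distribution on finitely many indices $j$, with all $\mu_b(j)\le1/2$. Its entropy is $H(\mu_b)$.
- The *cells* $G_{b,j}$ are disjoint sets of labels with union $G$, and $h_{b,j}$ is a density with mass at least $\kappa$ on $G_{b,j}$.
- The weights $P_b\ge0$ have sum $P\le1$, and $h_0$ is a density with $(1-P)h_0(G)\le P$.

Draw $\omega_{x,b}\sim\mu_b$ independently for all $x$ and $b$, and set

$$\mathcal D_\omega(y|x)=(1-P)h_0(y)+\sum_bP_b\,h_{b,\omega_{x,b}}(y).$$

Below, KL divergences between conditional densities are averaged over $x$.

**Lemma 10.** For every learner, with the expectation taken over $\omega$ and $S\sim\mathcal D_\omega^n$,

$$\mathrm E\,\mathrm{KL}(\mathcal D_\omega,\hat p)\ge\kappa\sum_bP_b\Big(1-\frac{nP_b}N\Big)\big(H(\mu_b)-\log2\big)-2P.$$

**Proof** Record the mixture component from which each training label was drawn. Fix $x$, and call $b$ *unseen* if no training example has input $x$ and component $b$. This event is independent of $\omega$ and has probability at least $1-nP_b/N$.

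For unseen $b$ and $y\in G_{b,j}$, put $\phi(y)=1/(2\mu_b(j))$ if $j=\omega_{x,b}$, and $\phi(y)=1/2$ otherwise. For all other labels put $\phi(y)=1$. The inequality $\log z\le z-1$ gives

$$\mathrm{KL}\big(\mathcal D_\omega(\cdot|x),\hat p(\cdot|x)\big)\ge\int\mathcal D_\omega(y|x)\log\phi(y)\,\mathrm dy+1-\int\phi(y)\hat p(y|x)\,\mathrm dy.$$

Given the sample and the recorded components, $\omega_{x,b}$ still has law $\mu_b$ for every unseen $b$. So the conditional expectation of $\phi(y)$ is at most 1 for every $y$, and the last integral has expectation at most 1. The first integral is at least

$$\kappa\sum_{b\text{ unseen}}P_b\log\frac1{2\mu_b(\omega_{x,b})}-\mathcal D_\omega(G|x)\log2.$$

Taking expectations and using $\mathcal D_\omega(G|x)\le2P$ finishes the proof. ■

The excess risk against a competitor $q_\omega$ is $\mathrm{KL}(\mathcal D_\omega,\hat p)-\mathrm{KL}(\mathcal D_\omega,p_{q_\omega})$. We mostly use the following consequence.

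**Lemma 11.** Suppose that the prior predictive is the same density $h_0$ at every input. Suppose that there are $t$ cells for each $b$, and densities $h_{b,j}$ with $h_{b,j}(G_{b,j})\ge1/2$. Suppose also that, for every $\omega$ and $b$, some $q_{b,\omega}$ has $\mathrm{KL}(q_{b,\omega},\pi)\le\Gamma$ and has predictive density $h_{b,\omega_{x,b}}$ at each $x$. Let $\varepsilon=A/\Gamma$, and assume $h_0(G)\le\varepsilon\le1$.

(a) If $t\ge2$ and $n\varepsilon\le BN/2$, the realizable minimax excess risk is at least $\varepsilon\big(\frac14\log\frac t2-2\big)$.

(b) Let $P=\varepsilon t/(4e^4)$. If $\varepsilon\le P\le1$ and $nP\log t\le BN$, the minimax excess risk is at least $P$.

**Proof** Let each $\mu_b$ be uniform, and let $q_\omega=(1-\varepsilon)\pi+\frac\varepsilon B\sum_bq_{b,\omega}$. By convexity, $q_\omega\in Q_A$.

For (a), take $P_b=\varepsilon/B$. Then $\mathcal D_\omega=p_{q_\omega}$, and Lemma 10 applies with $\kappa=1/2$.

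For (b), take $P_b=P/B$, and define $\mathcal D_\omega$ using the densities $h_{b,j}$ conditioned on their cells. Lemma 10 with $\kappa=1$ gives $\mathrm E\,\mathrm{KL}(\mathcal D_\omega,\hat p)\ge P(\log(t/2)-3)$. Conditioning at most doubles each density, so the log-sum inequality and $\varepsilon\le P$ give

$$\mathrm{KL}(\mathcal D_\omega,p_{q_\omega})\le P\log(2P/\varepsilon)=P(\log(t/2)-4).$$

Subtracting proves the claim. ■

### D.1. Proof of Theorem 2(ii)

Let $K(x,x')=(1+\mathbb 1\{x=x'\})/2$ on $\{1,\dots,N\}$, and make every input an inducing input. Under the prior we may write $f(x)=\zeta_0+\zeta_x$, with independent $\zeta_i\sim\mathcal N(0,1/2)$.

Fix a large constant $W\ge1$. For a radius $r$ and an integer $t$, both chosen below, set

$$\delta=Wr^{1-\gamma},\qquad\nu=\min\{1,\delta\}/8,\qquad B=\lfloor r/(t\delta)\rfloor,\qquad f_{b,j}=r+((b-1)t+j)\delta,$$

where $b\le B$ and $j\le t$. The cells are

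$$G_{b,j}=\big\{y:\psi(f_{b,j}-\delta/2)\le T(y)<\psi(f_{b,j}+\delta/2)\big\}.$$

They are disjoint because $\psi$ increases on $[1,\infty)$.

Let $q_{b,\omega}$ be the law of $f$ when, independently, $\zeta_0\sim\mathcal N(r+(b-1)t\delta,\nu^2)$ and $\zeta_x\sim\mathcal N(\omega_{x,b}\delta,\nu^2)$. Then $f(x)\sim\mathcal N(f_{b,j},2\nu^2)$ with $j=\omega_{x,b}$. Call the resulting predictive density $h_{b,j}$.

With probability at least $3/4$ we have $|f(x)-f_{b,j}|\le\delta/4$. In that event, (3) shows that $\psi(f(x))$ is at distance at least $cW$ from both ends of the cell. By (7), we can fix $W$ so that $h_{b,j}(G_{b,j})\ge1/2$.

The Gaussian KL formula and data processing give

$$\mathrm{KL}(q_{b,\omega},\pi)\le4r^2+Nt^2\delta^2+(N+1)\log(1/\nu).$$

For large $r$, all cells lie in $\{T\ge cr^\gamma\}$. By (7) and (8), $h_0(G)\le C\exp(-cr^{2\min\{1,\gamma\}})$.

We now choose the parameters. In each case $r_*$ is a sufficiently large constant. This ensures that $B\ge1$ and that $h_0(G)\le1/\Gamma\le\varepsilon$. The conditions $\varepsilon\le1$ and $P\le1$ follow from $A(An)^{-\rho}\le1$.

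*Case $2/3\le\gamma\le1$.* Take $t=\lceil2e^{12}\rceil$, $r=r_*(An)^{1/(2+3\gamma)}$ and $N=\lceil r^{2\gamma}\rceil$. We may use $\Gamma=Cr^2$, and $B\ge cr^\gamma$. Hence

$$\frac{n\varepsilon}{BN}\le\frac{CAn}{r^{2+3\gamma}}\le\frac12.$$

Lemma 11(a) gives $\mathcal R_n^{\rm real}(A)\ge\varepsilon\ge cA(An)^{-\rho}$.

*Case $\gamma<2/3$.* Take the same $t$, with $r=r_*\Lambda^{1/\gamma}$ and $N=\lceil\sqrt{An}\rceil$. We may use $\Gamma=Cr^2N$, so $n\varepsilon/(BN)\le r^{-2}\le1/2$. Lemma 11(a) gives $\mathcal R_n^{\rm real}(A)\ge\varepsilon\ge c\Lambda^{-2/\gamma}\sqrt{A/n}$.

*Case $1<\gamma<2$.* Take $r=r_*(An\Lambda^2)^{1/(6-\gamma)}$, $t=\lfloor1/\delta\rfloor$ and $N=\lceil r^2/\log r\rceil$. Then $t\ge4e^4$, so $P\ge\varepsilon$. We may use $\Gamma=Cr^2$, and $B\ge\lfloor r\rfloor$. Thus $P\asymp Ar^{\gamma-3}$, and

$$\frac{nP\log t}{BN}\le\frac{CAn\log^2r}{r^{6-\gamma}}\le1.$$

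Lemma 11(b) gives $\mathcal R_n(A)\ge P\ge c\Lambda^{-2\rho}A(An)^{-\rho}$. ■

### D.2. Proof of Theorem 4

Use a single input with a standard normal prior. We first construct disjoint cells $G_1,G_2,\dots$ and distributions $q_1,q_2,\dots$ such that, for some $\Gamma\ge A$,

$$p_{q_j}(G_j)\ge1/2,\qquad\mathrm{KL}(q_j,\pi)\le\Gamma j.\tag{15}$$

If $\psi'(f)\ge cf$, let $f_j=W\sqrt j$ and $G_j=\{\psi(f_j)\le T<\psi(f_{j+1})\}$. Let $q_j$ be the prior conditioned on the middle third of $[f_j,f_{j+1}]$. Across each third, $\psi$ increases by at least $cW^2$. So (7) gives the first part of (15) for large $W$. The second part holds because $\mathrm{KL}(q_j,\pi)\le f_{j+1}^2/2+\log(C\sqrt j)$.

For two outputs, list the lattice $10\mathbb Z^2$ as $z_1,z_2,\dots$ in order of increasing norm, so that $\|z_j\|^2\le Cj$. Then $q_j=\mathcal N(z_j,I_2)$ and $G_j=z_j+[-5,5)^2$ satisfy (15).

Now fix integers $m\ge2$ and $B\ge1$. For $b\le B$, let $\mu_b(j)=1/(jZ_b)$ on $2^{mb}\le j<2^{m(b+1)}$, where $Z_b$ is the normalizing constant. Then $Z_b\ge m/2$, and for $\omega_b\sim\mu_b$,

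$$H(\mu_b)=\mathrm E\log\omega_b+\log Z_b\le2mb.$$

Let $D_B=\sum_{b\le B}1/b$ and $P_b=1/(bD_B)$, so that $P=1$. Define $\mathcal D_\omega$ using the densities $p_{q_j}$ conditioned on $G_j$. Lemma 10 with $N=\kappa=1$ gives

$$\mathrm E\,\mathrm{KL}(\mathcal D_\omega,\hat p)\ge\sum_bP_b\,\mathrm E\log\omega_b+\log\frac m4-\frac{2nm}{D_B}-2.$$

Put $e_j=A/(\Gamma j)\le1$ and

$$q_\omega=\sum_bP_b\big(e_{\omega_b}q_{\omega_b}+(1-e_{\omega_b})\pi\big).$$

By (15) and convexity, $q_\omega\in Q_A$. On the cell $G_{\omega_b}$ we have $\mathcal D_\omega/p_{q_\omega}\le2/e_{\omega_b}$. Therefore

$$\mathrm E\,\mathrm{KL}(\mathcal D_\omega,p_{q_\omega})\le\sum_bP_b\,\mathrm E\log\omega_b+\log\frac{2\Gamma}A.$$

Subtracting, we obtain

$$\mathcal R_n(A)\ge\log\frac{mA}{8\Gamma}-\frac{2nm}{D_B}-2.$$

Let $B\to\infty$, so that $D_B\to\infty$, and then let $m\to\infty$. ■

## Appendix E. Other competitors, data and priors

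We prove the three parts of Proposition 5. The compression lemma, $\mathrm E_qh\le\mathrm{KL}(q,\pi)+\log\mathrm E_\pi e^h$, applied to $h=f(x)^2/4$ gives

$$\mathrm E_q[f(x)^2]\le4A+2\log2\le6A\qquad\text{for }q\in Q_A.\tag{16}$$

**Part (a).** If $q$ is Gaussian, then so is $f(x)$, and (16) gives $\Pr_q(|f(x)|\ge s)\le2e^{-cs^2/A}$. Fix $\eta>0$ and let $Y_0=\{|T|\le n^\eta\}$. For $y\notin Y_0$ and large $n$, the inequality $|\psi(f)|\ge|T(y)|/2$ forces $|f|\ge\frac12\log|T(y)|$. By (6),

$$p_q(y|x)\le\bar p(y)\Big(e^{-T(y)^2/8}+2e^{-c\log^2|T(y)|/A}\Big).$$

The right side has integral $o(1/n)$ outside $Y_0$. Predict with it there, use Lemma 1 with $g=p$ and $\tau=3\bar p/\beta$ on $Y_0$, and normalize. With the best $\beta$, the excess risk is at most $C\sqrt{An^{\eta-1}}+o(1/n)$. Since $\eta$ is arbitrary, the claim follows. ■

**Part (b).** For the upper bound, use Lemma 1 on $Y_0=\{y\le n\}$, where $\int_{Y_0}\bar p\le C\sqrt n$. Predict with $y^{-2}$ for $y>n$, and normalize. The excess risk is at most

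$$C\sqrt A\,n^{-1/4}+\frac1n+2\,\mathrm E\big[\mathbb 1\{y>n\}\log y\big]\le C\sqrt A\,n^{-1/4}+\frac1n+\frac{2\,\mathrm E\log^2(e+y)}{\log n}.$$

The function $\log^2(e+y)$ is concave on $y\ge0$. In the realizable case, (16) therefore gives

$$\mathrm E\log^2(e+y)\le\mathrm E\log^2(e+e^{f(x)})\le\mathrm E(2+|f(x)|)^2\le CA.$$

For the lower bound, take one input and $r=4\log n+r_*$. Split $[r,r+1]$ into $2n^2$ equal intervals, arranged in $B=2n$ groups of $t=n$. Define cells and conditioned priors from these intervals as in Appendix D.2.

Across each third of an interval, $\psi(f)=e^{f/2}$ increases by at least $e^{r_*/2}/12$. So each cell has mass at least $1/2$ under its own predictive density when $r_*$ is a large constant. We may use $\Gamma=Cr^2$. By (7), $h_0(G)\le Ce^{-cr^2}$, so $h_0(G)\le\varepsilon\le1$ for large $n$. Lemma 11(a) gives $\mathcal R_n^{\rm real}(A)\ge c\,\varepsilon\log n\ge cA/\log n$. ■

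**Part (c).** Let $r=r_*(An\Lambda^2)^{1/3}$ and $N=\lceil r^2/\log r\rceil$. Let $\varphi$ be the standard normal density, let $u$ be the uniform density on $[r,2r]$, and put $\eta=r\varphi(2r)$. Then $\eta u\le\varphi$.

Define the prior as follows. With probability $\eta$, the values $f(1),\dots,f(N)$ are i.i.d. with density $u$. Otherwise they are i.i.d. with density $(\varphi-\eta u)/(1-\eta)$. Each marginal is $\mathcal N(0,1)$.

Take $B=1$, and let the cells be $t=\lfloor r/10\rfloor$ disjoint intervals of length 10 in $[r,2r]$. Under $q_{1,\omega}$, let the values $f(x)$ be independent, each uniform on the central unit interval of cell $\omega_{x,1}$. Each cell has mass at least $1/2$ under its own predictive density, and

$$\mathrm{KL}(q_{1,\omega},\pi)\le\log(1/\eta)+N\log r\le Cr^2.$$

Lemmas 10 and 11 do not use Gaussianity of the prior. With $\Gamma=Cr^2$ we have $P\asymp A/r$ and, for large $n$, $h_0(G)\le\varepsilon\le P\le1$. Moreover,

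$$\frac{nP\log t}N\le\frac{CAn\log^2r}{r^3}\le1$$

for large $r_*$. Lemma 11(b) gives an excess risk of at least $cA/r\ge c\,(n\log^2n)^{-1/3}$. ■
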